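# The Price of Delayed Effects in Semiparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric contextual bandit algorithms model the differences between arms linearly and leave the baseline reward arbitrary. They value an action only by its immediate reward. This paper determines what the same model costs when actions also change later contexts and rewards. We assume that the optimal long-run value of each of $N$ arms is an arbitrary baseline plus a linear function of $d$ features. The dynamics may be non-Markovian and adversarial. With episodes of $H$ steps, the minimax regret is
$$\exp\big(\Theta(\sqrt{H\log N\log d})\big)\sqrt T .$$
On a single trajectory with discount factor $\gamma$, it is $d^{\Theta(\log N/\log(1/\gamma))}\sqrt T$. Both rates hold up to factors polynomial in $d$ and $\log T$, in a range that includes all $N\le d$ and $\gamma\ge1/2$ once $d$ exceeds a fixed power of the horizon. One sampling scheme attains both rates. The lower bounds hold even with two arms and known deterministic transitions.

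**Keywords:** Semiparametric model · Delayed effects · Thompson sampling · Minimax regret

## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a learner repeatedly sees features of several actions, takes one action, and observes its reward. Choosing well requires knowing only how the actions differ. Semiparametric algorithms exploit this by fitting a linear model to the differences and treating the rest of the reward as a nuisance. Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019) showed that this nuisance costs very little, even when an adversary controls it.

The motivating applications also have delayed effects. A mobile health message can prompt a walk now and make the user less receptive tonight. A headline can earn a click and shorten the visit. The semiparametric bandit model lets the baseline depend on past actions, but its regret does not charge the learner for lowering that baseline.

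The natural remedy is to model the long-run effect of an action linearly and to leave everything else unspecified. Long-run effects, however, are defined by what an optimal policy would do afterwards, and the learner does not know that policy. Over $H$ steps, two standard approaches are available. Reweighting whole trajectories costs $N^{O(H)}$. Fitting one step at a time, backwards from the end, costs $d^{O(H)}$ with a simulator of a fixed environment.

We show that the true exponent is the geometric mean of $H\log N$ and $\log d$. Our contributions are as follows.

- For episodes of length $H$, we give an algorithm with regret $\exp(O(\sqrt{H\log N\log (dH)}))\sqrt T$, up to polynomial factors. It needs no simulator, coverage condition, suboptimality gap or stationarity of the dynamics.
- We prove a lower bound whose exponent has the same order in $H$, $N$ and $d$ jointly. It holds with two arms and known deterministic transitions, where the model without a baseline has polynomial query complexity. The baseline therefore stops being cheap once effects are delayed.
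- On one discounted trajectory, we prove matching bounds with exponent of order $\log N\log d/\log(1/\gamma)$. For $\gamma$ near one, this is the *square* of the episodic exponent at $H=1/(1-\gamma)$.

## 2 Preliminaries

At step $t$ the learner sees a history $s_t$, which contains all earlier observations, actions and rewards and the current observation. The history determines contexts $b_1(s_t),\dots,b_N(s_t)\in\mathbb R^d$. The learner pulls an arm $a(t)$. The environment then draws a reward $r(t)$ and the next observation from an unknown distribution, which may depend on $(s_t,a(t))$ in any measurable way. The learner's internal randomness is private. We take $d,N\ge2$ and $T\ge4$.

The model of Kim and Paik (2019) is
$$\mathbb E[r(t)\mid s_t,\,a(t)=i]=\nu(s_t)+b_i(s_t)^T\mu, \tag{1}$$
where $\nu$ is an arbitrary bounded function. They center the chosen context at its conditional mean, which makes it uncorrelated with $\nu$. Their Thompson sampling algorithm has regret $\tilde O(d^{3/2}\sqrt T)$. Krishnamurthy et al. (2018) obtain $\tilde O(d\sqrt T)$, and Kim, Kim and Oh (2025) obtain $\tilde O(\sqrt{dT\log N})$ for fixed arms.

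For $\theta\in\mathbb R^d$, let $a_\theta(s)$ be the arm that maximizes $b_i(s)^T\theta$. All ties are broken in a fixed order. The regret that $\theta$ attributes to step $t$ is
$$g_\theta(t)=\max_i b_i(s_t)^T\theta-b_{a(t)}(s_t)^T\theta .$$
The learner can compute this for every $\theta$. The cumulative regret is $R(T)=\sum_{t=1}^Tg_\mu(t)$.

## 3 Semiparametric contextual MAB with delayed effects

### 3.1 The model

Let $\gamma_t\in[0,1]$ be known discount factors and put $\Gamma_{t,u}=\prod_{v=t}^{u-1}\gamma_v$. We consider two settings.

- **Episodic.** Here $\gamma_t=0$ when $H$ divides $t$, and $\gamma_t=1$ otherwise.
- **Discounted.** Here $\gamma_t=\gamma<1$ for all $t$, there are no resets, and we write $H=\lceil1/(1-\gamma)\rceil$.

We assume that for some $\mu$ and some bounded function $\nu$,
$$\mathbb E[r(t)+\gamma_tV(s_{t+1})\mid s_t,\,a(t)=i]=\nu(s_t)+b_i(s_t)^T\mu, \tag{2}$$
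where $V(s)=\nu(s)+\max_ib_i(s)^T\mu$. We normalize so that
$$\|b_i(s)\|_2\le1,\qquad\|\mu\|_2\le1,\qquad|r(t)|\le1. \tag{3}$$
Model (2) reduces to (1) when $H=1$ or $\gamma=0$. Since $s_t$ is the whole history, the dynamics may differ between episodes and may adapt to the learner's past actions.

Iterating (2) shows that, under **every** policy and for every $v\ge t$,
$$\mathbb E\Big[\sum_{u=t}^{v}\Gamma_{t,u}\{r(u)+g_\mu(u)\}\,\Big|\,s_t\Big]=V(s_t)-\Gamma_{t,v+1}\mathbb E[V(s_{v+1})\mid s_t]. \tag{4}$$
Letting $v\to\infty$ shows that $V$ is the optimal expected return, that $a_\mu$ attains it, and that $|V|\le H$. Thus (2) says that the optimal action value is a baseline plus a linear term.

It also follows that $R(T)$ counts delayed harm. Over complete episodes, $\mathbb ER(T)$ is the reward lost relative to the best policy of each episode. In the discounted setting, the expected loss of return from step $t$ onward, summed over $t\le T$, lies between $\mathbb ER(T)$ and $H\,\mathbb ER(T)+2H^2$.

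With $\bar N=\min\{N,d^H\}$, our bounds are governed by
$$\mathcal E=\begin{cases}\sqrt{H\log\bar N\,\log(dH)}&\text{(episodic)},\\[2pt] \log N\,\log(dH)/\log(1/\gamma)&\text{(discounted)}.\end{cases} \tag{5}$$

### 3.2 Related work

In the episodic setting, (2) is a linear optimal structural nested mean model (Murphy, 2003; Robins, 2004). Identity (4) is the basis of estimation in that literature.

EXP4 (Auer et al., 2002), run on a net of greedy policies, gives episodic regret $N^{H/2}\sqrt T$ up to polynomial factors. For adversarial transitions without a structural assumption, a factor $2^{\Omega(H)}$ is unavoidable (Tian et al., 2021).

The case $\nu\equiv0$ in a fixed Markov decision process (MDP) is known as linear $Q^*$-realizability. Weisz et al. (2021) proved a lower bound $2^{\Omega(\min\{d,H\})}$ using exponentially many actions, and an upper bound $d^{O(H)}$ using a simulator. Weisz et al. (2022) proved a lower bound $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ using polynomially many actions. They also showed that polynomially many simulator queries suffice when transitions are deterministic and the number of actions is fixed.

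The closest upper bound is due to Kane et al. (2023). They solve a fixed linearly realizable MDP with deterministic transitions and a constant number of actions in time $\exp(\tilde O(\sqrt H))$. Like them, we balance exhaustive search over short blocks against error growth between blocks. In our setting, a state may never recur and values cannot be fitted, so the balance needs a different mechanism.

Our algorithm uses the centering principle of the semiparametric bandit papers. Its weight update combines a bonus in the spirit of Zhang (2022) with testing by betting (Waudby-Smith and Ramdas, 2024). Lemma A.1 combines outlier removal (Dunagan and Vempala, 2004) with D-optimal design (Kiefer and Wolfowitz, 1960).

Our lower bound uses rounds of shrinking polynomial values, as do Weisz et al. (2022) and Kane et al. (2023). It also uses a low-rank approximation of the identity, as do Du et al. (2020). The new ingredient is a sequence of binary bets that cancels the approximation error.

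## 4 Proposed method

The algorithm keeps weights on candidate parameters and follows each sampled parameter for about $k$ steps. It tests candidates with a centered $k$-step likelihood ratio, which plays the role of the centered context in (1). Mistakes made after those $k$ steps contaminate a test, but later tests measure the same mistakes. We weight the later tests heavily enough to compensate.

### 4.1 Proposed algorithm

**Layers.** Let $\Theta$ be a $1/T$-net of the unit ball, contained in the ball, with $|\Theta|\le(3T)^d$. Put
$$J=\lceil\tfrac12\log_2T\rceil,\qquad M=\lceil d\log_2(1+T^2)\rceil .$$
Let $q$ be a positive distribution on $\Theta$. Lemma A.1 constructs sets $S_1\subseteq\dots\subseteq S_J\subseteq\Theta$ and distributions $p_j$ on $S_j$, with means $m_j$, such that
$$q(\Theta\setminus S_j)\le2^{-j},\qquad p_j\le M2^{j+1}q, \tag{6}$$
and, for all $\|x\|_2\le2$,
$$\max_{\theta,\theta'\in S_j}x^T(\theta-\theta')\le22d\,\big\{\mathbb E_{\theta\sim p_j}|x^T(\theta-m_j)|+1/T\big\}. \tag{7}$$

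The plausible arms and the width at level $j$ are
$$A_j(s)=\{a_\theta(s):\theta\in S_j\},\qquad \omega_j(s)=\max_{i,i'\in A_j(s)}\ \max_{\theta,\theta'\in S_j}(b_i(s)-b_{i'}(s))^T(\theta-\theta').$$
Let $A_j^\circ(s)=\{i,i'\}$ be a maximizing pair, possibly with $i=i'$. The width lies in $[0,4]$ and is nondecreasing in $j$. If $a(t)=a_{\theta'}(s_t)$, then $g_\theta(t)\le(b_{a_\theta}-b_{a_{\theta'}})^T(\theta-\theta')$. Hence
$$\theta\in S_j,\ a(t)\in A_j(s_t)\quad\Longrightarrow\quad g_\theta(t)\le\omega_j(s_t). \tag{8}$$

**Sampling rules.** The algorithm holds $q$ fixed during a batch of $\tau$ steps, which we number from 1. For each batch it draws the following variables independently.

- Integers $I_0,I_1,\dots$ in $\{1,\dots,J\}$ with $\mathbb P(I_t\ge j)=2^{1-j}$. The levels are $L_0=1$ and $L_t=\max\{L_{t-1},I_t\}$.
- Coins $c_1,c_2,\dots$ equal to $\mathsf S$, $\mathsf U$ or $\mathsf{keep}$ with probabilities $\frac1{2k}$, $\frac1{2k}$ and $1-\frac1k$.

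Consider a rule started at step $t$, and let $j=L_t$. For its first step, define
$$A_{t,t}=A_j^\circ(s_t),\qquad \sigma_{t,t}(\theta)=\operatorname*{argmax}_{i\in A_{t,t}}\,b_i(s_t)^T(\theta-m_j).$$
For $u>t$, define $A_{t,u}=A_j(s_u)$ and $\sigma_{t,u}(\theta)=a_\theta(s_u)$. The *sampled rule* for $\theta$ pulls $\sigma_{t,u}(\theta)$ at step $u$. The *uniform rule* pulls a uniformly random arm of $A_{t,u}$.

**Tests.** Define the events
$$F_t=\{c_t=\mathsf S,\ c_{t+1}=\dots=c_{t+k-1}=\mathsf{keep}\},$$
$$U_t=\{c_t=\mathsf U,\ c_{t+1}=\dots=c_{t+k-1}=\mathsf{keep},\ c_{t+k}\ne\mathsf{keep}\}.$$
The test started at $t$ ends at a step $t^+$ specified below. With $j=L_t$, put
$$Z_t(\theta)=\sum_{u=t}^{t^+}\Gamma_{t,u}\{r(u)+g_\theta(u)\},\qquad \Lambda_t(\theta)=\prod_{u=t}^{\min\{t+k-1,\,t^+\}}|A_{t,u}|\,\mathbf 1\{a(u)=\sigma_{t,u}(\theta)\},$$
$$\psi_t(\theta)=\mathbf 1_{U_t}\frac{p_j(\theta)}{q(\theta)}\Big\{\sum_{\theta'}p_j(\theta')\Lambda_t(\theta')-\Lambda_t(\theta)\Big\}.$$

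**Constants.** Let $\kappa=240dk^2$ and $D=\lceil H\log(HT)\rceil$. Let $K_t$ be the number of $v\le t-k$ for which $F_v$ occurs. Such times $v$ are at least $k$ apart, so $K_t\le t/k$.

| | Episodic | Discounted |
|---|---|---|
| $k$ | $1$ if $N>d^H$, otherwise $\min\{H,\lceil\sqrt{H\log(dH)/\log N}\rceil\}$ | least $k\ge1$ with $4\kappa H\gamma^k\le1$ |
| batch length $\tau$ | $H$ | $DI_0$ |
| upper bound $n$ on $\tau$ | $H$ | $DJ$ |
| $t^+$ | $H$ | $t+D-1$ |
| test weight $w_t$ | $8\kappa(2\kappa+1)^{K_t}$ | $16\kappa\,\mathbf 1\{t^+\le\tau\}$ |
| upper bound $\bar w$ on $w_t$ | $8\kappa(2\kappa+1)^{H/k}$ | $16\kappa$ |

Finally, set $B=24n^{3/2}HM\bar wN^{k-1}$ and $\eta=1/(4B\sqrt T)$.

> **Algorithm 1.** Set $W(\theta)=1$ for all $\theta\in\Theta$. For each batch:
>
> 1. Set $q\propto W$ and compute the layers. Draw the levels, the coins and $\tau$. Start with the rule that pulls $a_\theta(s_t)$ for a fixed $\theta\in S_1$.
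> 2. For $t=1,\dots,\tau$: if $c_t=\mathsf S$, draw $\tilde\mu(t)\sim p_{L_t}$ and start its sampled rule. If $c_t=\mathsf U$, start a uniform rule. Pull the arm given by the most recently started rule.
> 3. Compute $G(\theta)=\sum_{t\le\tau}g_\theta(t)$ and $\ell(\theta)=\sum_{t\le\tau}w_t\psi_t(\theta)Z_t(\theta)$, omitting terms with $w_t=0$. Update
> $$W(\theta)\leftarrow W(\theta)\,\frac{\exp(\eta G(\theta))}{1+\eta\ell(\theta)}.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds in both settings. Under (2) and (3), for every $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$*
$$R(T)\le\{dH\log(T/\delta)\}^{C}\,e^{C\mathcal E}\sqrt T .$$

The proof is in Appendix B. Its main step is the next theorem, which says that a test leaves the true parameter almost untouched and penalizes the average candidate in proportion to the width.

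Fix a batch and condition on everything before it. For the analysis, let the rules run on past $\tau$ with the same layers. This changes no quantity that the algorithm uses, and it makes the trajectory independent of $\tau$. Let $\mathcal G_t$ be generated by $s_t$, $\tau$, all the levels, and the coins and samples of steps before $t$. Write
$$\omega(t)=\omega_{L_t}(s_t),\qquad\langle f\rangle=\sum_\theta q(\theta)f(\theta),$$
and fix $\mu'\in\Theta$ with $\|\mu'-\mu\|_2\le1/T$.

**Theorem 4.2.** *For every $t\le n$,*
$$\big|\mathbb E[\psi_t(\mu')Z_t(\mu')\mid\mathcal G_t]\big|\le\frac{24MH}{\sqrt T}, \tag{9}$$
$$\mathbb E[\langle\psi_tZ_t\rangle\mid\mathcal G_t]\ge\frac{\omega(t)}\kappa-\frac1T-\mathbb E\Big[\mathbf 1_{F_t}\sum_{u=t+k}^{t^+}\Gamma_{t,u}\,\omega(u)\,\Big|\,\mathcal G_t\Big]. \tag{10}$$

### 4.2 Proof of Theorem 4.2

Let $j=L_t$. Given $\mathcal G_t$, the events $U_t$ and $F_t^\circ=F_t\cap\{c_{t+k}\ne\mathsf{keep}\}$ both have probability
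$$\pi=\frac{(1-1/k)^{k-1}}{2k^2}\ge\frac1{2ek^2}.$$
For $\theta$ in the support of $p_j$, let $\mathbb E^\theta$ denote expectation given $\mathcal G_t$, $F_t^\circ$ and $\tilde\mu(t)=\theta$.

The factor $\Lambda_t(\theta)$ is the likelihood ratio of the sampled rule to the uniform rule. On both $U_t$ and $F_t^\circ$, a fresh rule starts at step $t+k$. The continuation therefore has the same law on both events, given $s_{t+k}$ and the levels. So for every bounded function $X$ of $s_{t^++1}$ and the levels,
$$\mathbb E[\mathbf 1_{U_t}\Lambda_t(\theta)X\mid\mathcal G_t]=\pi\,\mathbb E^\theta X. \tag{11}$$

*Proof of (9).* We may assume $p_j(\mu')>0$, since otherwise $\psi_t(\mu')=0$. Conditioning on the learner's coins, levels and sample only specifies a policy, so (4) holds under each $\mathbb E^\theta$. We have $\Gamma_{t,t^++1}H\le1/T$ and $|g_{\mu'}(u)-g_\mu(u)|\le2/T$. Hence
$$|\mathbb E^\theta Z_t(\mu')-V(s_t)|\le3H/T .$$
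By (11), the expectation in (9) equals
$$\pi\,\frac{p_j(\mu')}{q(\mu')}\Big\{\sum_\theta p_j(\theta)\,\mathbb E^\theta Z_t(\mu')-\mathbb E^{\mu'}Z_t(\mu')\Big\}.$$
The term in braces is at most $6H/T$ in absolute value, and $p_j/q\le4M\sqrt T$ by (6). This proves (9).

*Proof of (10).* By construction, $\langle\psi_t\rangle=0$ on every trajectory. The rewards therefore cancel from $\langle\psi_tZ_t\rangle$, and (11) gives
$$\mathbb E[\langle\psi_tZ_t\rangle\mid\mathcal G_t]=\pi\sum_{u=t}^{t^+}\Gamma_{t,u}\sum_{\theta,\theta'}p_j(\theta)p_j(\theta')\big\{\mathbb E^{\theta'}g_\theta(u)-\mathbb E^{\theta}g_\theta(u)\big\}.$$

Consider first $u=t$. Write $b(\theta)$ for the context of arm $\sigma_{t,t}(\theta)$, and $x$ for the difference of the contexts of the maximizing pair. With $\theta,\theta'$ drawn independently from $p_j$, the inner sum is
$$\mathbb E\,(b(\theta)-b(\theta'))^T\theta=\mathbb E\,b(\theta)^T(\theta-m_j)=\tfrac12\mathbb E|x^T(\theta-m_j)|\ge\frac{\omega(t)}{44d}-\frac1T .$$
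The second equality uses $\max\{y,z\}=(y+z+|y-z|)/2$, and the inequality is (7). Note that $\pi/(44d)\ge1/\kappa$.

For $u>t$, discard the nonnegative term $\mathbb E^{\theta'}g_\theta(u)$. Under $\mathbb E^\theta$, we have $g_\theta(u)=0$ for $t<u<t+k$. Levels never decrease, so $\theta\in S_{L_u}$ and $a(u)\in A_{L_u}(s_u)$ at all later steps. By (8), $g_\theta(u)\le\omega(u)$ at those steps. Finally,
$$\pi\sum_\theta p_j(\theta)\,\mathbb E^\theta\omega(u)=\mathbb E[\mathbf 1_{F_t^\circ}\omega(u)\mid\mathcal G_t]\le\mathbb E[\mathbf 1_{F_t}\omega(u)\mid\mathcal G_t].$$
This proves (10). ∎

## 5 Lower bound

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, in each case below, every algorithm suffers the stated regret in some environment satisfying (2) and (3).*

*(i) In the episodic setting, if $d\ge(2H)^C$ and $T\ge H$, then*
$$\mathbb ER(T)\ge d^{-3}\min\{T,\ e^{c\mathcal E}\sqrt T\}.$$

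*(ii) In the discounted setting, if $d\ge(2H\log_2N)^C$, $\gamma\ge d^{-c}$ and $T\ge de^{\mathcal E}$, then*
$$\mathbb ER(T)\ge d^{-3}e^{c\mathcal E}\sqrt T.$$

*In (i) and (ii), the environment is a fixed finite MDP with deterministic transitions, and the learner knows all transitions and contexts in advance.*

*(iii) The bound in (i) also holds with $\nu\equiv0$ if random transitions are allowed.*

Theorem 4.1 with $\delta=1/T$ and Theorem 5.1 give the rates in the abstract. By (iii), the episodic rate is also the minimax rate under linear $Q^*$-realizability.

The proof is in Appendix C. In the hard environment, the learner must spell a hidden password, and a large loss occurs at the first wrong letter. Representing that loss exactly would take exponentially many features. Hashing represents it with few features, but hash collisions leak information about the password.

We let the leak enter through a quadratic function of an integer counter. On the counter's typical range, that quadratic is a sum of terms $\max\{0,z-u\}$, and each term is the value of a binary bet. Offering these bets cancels the leak and leaves a problem of the same form at a polynomially smaller scale. With $K$ rounds and $n$ letters per password, the learner must either guess among $N^n$ passwords or detect a signal of size $d^{-\Omega(K)}$. Balancing the two subject to $nK\asymp H$ gives (5).

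## 6 Concluding remarks

We have determined, up to the constant in the exponent, the cost of learning from a linear model of long-run action effects. It is subexponential in the length of an episode and exponential in the effective horizon of a discounted trajectory. The order of the exponent is the same for adversarial dynamics as for known deterministic dynamics.

These results are statistical. Algorithm 1 stores a weight for every point of a net, so its running time is exponential in $d$. We have not optimized the polynomial factors, and the lower bounds require $d$ to exceed a power of $H$.

# Appendix

## A Preliminaries

**Lemma A.1.** *For every positive distribution $q$ on $\Theta$, there are nested sets $S_j$ and distributions $p_j$ on $S_j$ satisfying (6) and (7).*

*Proof.* Set $S_{J+1}=\Theta$ and construct the layers for $j=J,\dots,1$. Put $\beta=2^{-j-1}/M$ and $\Sigma(p)=\mathrm{Cov}(p)+T^{-2}I$.

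Start from $S^0=S_{j+1}$. Given $S^r$, let $p^r$ maximize $\det\Sigma(p)$ over distributions on $S^r$ with $p\le q/\beta$. Let $m^r$ be its mean and $\Sigma_r=\Sigma(p^r)$. Define
$$f_r(\theta)=(\theta-m^r)^T\Sigma_r^{-1}(\theta-m^r)+T^{-2}\operatorname{tr}\Sigma_r^{-1},\qquad S^{r+1}=\{\theta\in S^r:f_r(\theta)\le d\}.$$

For feasible $p$, the derivative of $\log\det\Sigma((1-\alpha)p^r+\alpha p)$ at $\alpha=0$ is $\mathbb E_pf_r-d$. Optimality gives $\mathbb E_pf_r\le d$. It follows that $q(S^r\setminus S^{r+1})<\beta$. Otherwise, $q$ conditioned on that set would be feasible and would violate this inequality.

Thus $M$ iterations remove mass at most $2^{-j-1}$. The total mass removed at levels $j,\dots,J$ is at most $2^{-j}\le1/2$. In particular, every maximization has a feasible point.

All the determinants lie in $[T^{-2d},(1+T^{-2})^d]$. By the choice of $M$, some $r<M$ has $\det\Sigma_{r+1}\ge\frac12\det\Sigma_r$. Take $S_j=S^{r+1}$ and $p_j=p^{r+1}$. Then (6) holds.

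The matrix $\Sigma_r^{-1/2}\Sigma_{r+1}\Sigma_r^{-1/2}$ has determinant at least $1/2$ and trace at most $\mathbb E_{p_j}f_r\le d$. Any $d-1$ of its eigenvalues have product at most $(d/(d-1))^{d-1}\le e$. Its smallest eigenvalue is therefore at least $1/(2e)$, so $\Sigma_r\preceq2e\Sigma_{r+1}$.

Let $y$ be the left side of (7) and let $z=\mathbb E_{p_j}|x^T(\theta-m_j)|$. The variance of $x^T\theta$ under $p_j$ is at most $yz$. Since $f_r\le d$ on $S_j$,
$$y^2\le4d\,x^T\Sigma_rx\le22d\,(yz+4/T^2).$$
Hence $y\le22dz+\sqrt{88d}/T$, which implies (7). ∎

## B Proof of Theorem 4.1

In stages (a) to (c), expectations are conditional on everything before the current batch.

**(a) The width controls the average attributed regret.** Put $S_0=\emptyset$. For $\theta\in S_j$, (8) gives
$$g_\theta(t)\le\omega_{\max\{j,L_t\}}(s_t)\le\omega_{\max\{j,L_{t-1}\}}(s_t)+\omega(t).$$
By (6), $q(S_j\setminus S_{j-1})\le2^{1-j}\le2\mathbb P(I_t=j)$. The variable $I_t$ is independent of $(s_t,L_{t-1})$. Parameters outside $S_J$ have mass at most $1/\sqrt T$, and $g_\theta(t)\le2$ always. Therefore
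$$\mathbb E\langle g_\cdot(t)\rangle\le3\,\mathbb E\omega(t)+2/\sqrt T. \tag{12}$$

**(b) The tests pay for the width.** We claim that
$$\mathbb E\langle G-\ell\rangle\le n\bar w/\sqrt T. \tag{13}$$
The weight $w_t$ is $\mathcal G_t$-measurable in both settings, so we may multiply (10) by $w_t$ and sum over $t$.

*Episodic setting.* If $t$ is the $i$-th time at which $F_t$ occurs, then $K_t=i-1$. Consequently,
$$\sum_{t\le u-k}w_t\mathbf 1_{F_t}=8\kappa\sum_{i=0}^{K_u-1}(2\kappa+1)^i\le\frac{w_u}{2\kappa}.$$
It follows that
$$\mathbb E\langle\ell\rangle\ge\sum_{u\le H}\frac{\mathbb E[w_u\omega(u)]}{2\kappa}-\frac{n\bar w}T\ge4\sum_{u\le H}\mathbb E\omega(u)-\frac{n\bar w}T .$$

*Discounted setting.* Put $\rho_u=\mathbb P(\tau\ge u)$, which equals $2^{1-\lceil u/D\rceil}$ for $u\le n$. Recall that $\tau$ is independent of the continued trajectory. We have $\rho_{t^+}\le\rho_u$ for $u\le t^+$, and $\sum_{i\ge k}\gamma^i\le H\gamma^k\le1/(4\kappa)$. Thus
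$$\mathbb E\langle\ell\rangle\ge\sum_{u\le n}(16\rho_{u^+}-4\rho_u)\,\mathbb E\omega(u)-\frac{n\bar w}T .$$
If $u\le n-D$, then $\rho_{u^+}\ge\rho_u/2$. For the remaining $u$, we have $\rho_u/2=2^{-J}\le1/\sqrt T$. Since $\omega(u)\le4$,
$$\mathbb E\langle\ell\rangle\ge4\sum_{u\le n}\rho_u\,\mathbb E\omega(u)-\frac{64n}{\sqrt T}-\frac{n\bar w}T .$$

In either setting, $\mathbb E\langle G\rangle=\sum_{u\le n}\mathbb P(\tau\ge u)\,\mathbb E\langle g_\cdot(u)\rangle$. So (12) gives $\mathbb E\langle G-\ell\rangle\le66n/\sqrt T+n\bar w/T$. This implies (13), because $\bar w\ge132$ and $T\ge4$.

**(c) Moments.** We have $|Z_t|\le3H$, $0\le\Lambda_t\le2N^{k-1}$ and $0\le G\le2n$. Moreover, $\mathbb E2^{L_t}\le t\,\mathbb E2^{I_1}\le2nJ\le2nM$. By (6),
$$|\psi_t|\le8M\sqrt T\,N^{k-1},\qquad\mathbb E\langle\psi_t^2\rangle\le8MN^{2k-2}\,\mathbb E2^{L_t}\le16nM^2N^{2k-2}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E\langle\ell^2\rangle\le B^2/4$. Together with (9) and (13), we obtain
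$$|\ell|,\,G\le B\sqrt T,\qquad\mathbb E\langle G^2+\ell^2\rangle\le B^2,\qquad\mathbb E\ell(\mu')\le\frac B{\sqrt T},\qquad\mathbb E\langle G-\ell\rangle\le\frac B{\sqrt T}. \tag{14}$$
In particular $|\eta\ell|\le1/4$, so all weights stay positive.

**(d) The weights.** For $|x|,|y|\le1/4$, Taylor's theorem gives
$$e^x/(1+y)\le1+x-y+5(x^2+y^2).$$
By (14), one batch multiplies $\sum_\theta W(\theta)$ by a factor whose conditional mean is at most
$$1+\eta B/\sqrt T+5\eta^2B^2\le1+1/T.$$
The positive factor $1+\eta\ell(\mu')$ also has conditional mean at most $1+1/T$.

For the analysis, run $T$ batches, which cover at least $T$ steps. By Markov's inequality, with probability at least $1-\delta$ we have both
$$W(\mu')\le2e|\Theta|/\delta\qquad\text{and}\qquad\prod_{\text{batches}}(1+\eta\ell(\mu'))\le2e/\delta .$$
The product of the two left sides is $\exp(\eta\sum_{\text{batches}}G(\mu'))$. Since $g_{\mu'}\ge0$ and $g_\mu\le g_{\mu'}+2/T$,
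$$R(T)\le2+4B\sqrt T\,\{d\log(3T)+2\log(2e/\delta)\}. \tag{15}$$

**(e) The size of $B$.** In the episodic setting with $N\le d^H$, the choice of $k$ gives
$$(k-1)\log N\le\mathcal E,\qquad 2\kappa+1\le(dH)^{10},\qquad (H/k)\log(dH)\le\mathcal E+\log(dH).$$
If $N>d^H$, then $k=1$ and $(2\kappa+1)^H\le d^{10H}\le e^{10\mathcal E}$.

In the discounted setting, $k^2\gamma^{k/2}\le k^2e^{-k/(2H)}\le3H^2$. The condition defining $k$ therefore holds once $2880dH^3\gamma^{k/2}\le1$. Hence
$$k-1\le\frac{2\log(2880dH^3)}{\log(1/\gamma)}\le2H\log(2880dH^3),$$
and $N^{k-1}\le e^{C\mathcal E}$.

In both settings, the other factors of $B$ are polynomial in $d$, $H$ and $\log T$. The theorem follows from (15). ∎

## C Proof of Theorem 5.1

Auxiliary notation in this appendix is independent of Section 4. We first prove that there are absolute constants $c_0\in(0,1/2]$ and $C_0$ such that, in the episodic setting with $d\ge(2H)^{C_0}$ and $T\ge H$,
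$$\mathbb ER(T)\ge d^{-3}\min\Big\{T,\ \exp\big(c_0\sqrt{H\log\bar N\log d}\big)\sqrt T\Big\}. \tag{16}$$
The environments used for (16) pay a reward only at the last step of an episode. Part (i) follows because $\log(dH)\le2\log d$.

**(a) Parameters.** Put
$$v=\lfloor\tfrac1{12}\log_2d\rfloor,\qquad\alpha=\min\{\lfloor\log_2N\rfloor,\lfloor Hv/9\rfloor\},\qquad E=\sqrt{H\alpha v}.$$
For large $C_0$, we have $v\ge9$, and $E$ is at least a constant times $\sqrt{H\log\bar N\log d}$. It suffices to prove (16) with $2^{E/12}$ in place of the exponential.

If $E<3v$, then $2^{E/12}\le d$. In that case, place a two-armed stochastic bandit at the last step of each episode. Its minimax regret is $\Omega(\sqrt{\lfloor T/H\rfloor})$ (Auer et al., 2002), which is enough.

Now assume $E\ge3v$, and set
$$n=\lfloor E/(3\alpha)\rfloor,\quad K=\lfloor E/(3v)\rfloor,\quad L=\alpha n,\quad m=8L,\quad\rho=2^v,\quad P=\rho m.$$
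Since also $E\ge3\alpha$, we have $n,K\ge1$ and
$$9nK\le H,\qquad L\ge E/6,\qquad vK\ge E/6,\qquad\max\{5,K\}\le L\le Hv. \tag{17}$$
Identify $2^\alpha$ of the arms with the letters of $\mathbb F_2^\alpha$. Any other arms are copies of the letter $0$.

**(b) Hash functions.** Choose $r$ with $nP\le2^r<2nP$. For $l\le n$ and $i\le P$, take linear maps
$$h_{l,i}:(\mathbb F_2^\alpha)^{l-1}\to\mathbb F_2^r,\qquad h'_{l,i}:\mathbb F_2^\alpha\to\mathbb F_2^r .$$
For a word $y$ of $n$ letters, with prefix $y_{<l}$, put
$$\chi_{l,i}(y)=\mathbf 1\{h_{l,i}(y_{<l})=0,\ h'_{l,i}(y_l)\ne0\}.$$
Call $(l,i)$ a *collision* in either of two cases:

- $y_{<l}\ne0$ and $h_{l,i}(y_{<l})=0$;
- $y_{<l}=0$, $y_l\ne0$ and $h'_{l,i}(y_l)=0$.

Unless $(l,i)$ is a collision, $\chi_{l,i}(y)$ indicates that $y_l$ is the first nonzero letter. Let $\mathrm{col}(y)$ be the number of collisions.

For independent uniformly random maps and fixed $y$, the collisions are independent, and each has probability at most $2^{-r}$. So $\mathbb E2^{\mathrm{col}(y)}\le(1+2^{-r})^{nP}\le e$. By averaging, we can fix the maps so that
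$$\mathbb E\,2^{\mathrm{col}(y)}\le e\quad\text{for uniformly random }y. \tag{18}$$

**(c) Scores.** The unknown is a list $w=(w^1,\dots,w^K)$ of words of $n$ letters. An episode has $K$ rounds of $9n$ steps, in which each arm is given a score. All scores in any remaining steps are zero. Put
$$\Psi(z)=\frac{z(z+1)}2,\qquad\lambda_j=P^{-2}(1+\rho)^{1-j},\qquad z_0=m/2,\qquad c_1=P.$$
Round $j$ has two phases.

*Guessing ($n$ steps).* An unobserved counter starts at $z_{j-1}+c_j$. The learner spells a word $x^j$. Letter $l$ lowers the counter by $\sum_{i\le c_j}\chi_{l,i}(x^j+w^j)$, which depends only on the first $l$ letters. The score of an arm is $\lambda_j\Psi(z)$, where $z$ is the counter value that pulling it would produce. Let $z_j$ be the counter after the $n$ letters.

*Betting ($8n$ steps).* The learner chooses bits $\beta_0,\dots,\beta_{m-1}$, taking $\alpha$ of them per step. The score of an arm is $\rho\lambda_{j+1}\sum_u\beta_u(z_j-u)$, summed over the bits of that step. We then set $c_{j+1}=\rho\sum_{u<m}\beta_u$, which is at most $P$.

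The *gap* of a step is the largest score minus the chosen score. A *path* $\xi$ is the sequence of arms pulled in an episode. Let $G_w(\xi)$ be the sum of its gaps. Every possible counter value is an integer of absolute value at most $3KnP$. By (17), each gap is at most $H^2$, so $0\le G_w\le H^3$.

**(d) The environment satisfies the model.** Let $\phi(w)$ list the constant $1$ and the indicators
$$\mathbf 1\{h_{l,i}(w^j_{<l})=y,\ h'_{l,i}(w^j_l)=y'\},\qquad j\le K,\ l\le n,\ i\le P,\ y,y'\in\mathbb F_2^r.$$
Its dimension is $d_0=1+KnP4^r\le5Kn^3P^3$. By (17) and $\rho^6\le\sqrt d$, for large $C_0$ we have
$$d_0^2\le2560^2H^{12}v^6\sqrt d\le d.$$

The numbers $c_j$ depend only on the arms pulled. Since the hash maps are linear, each counter value and each $z_j-u$ is a linear function of $\phi(w)$. Its coefficients are known and have $\ell_1$-norm at most $2d_0$. Each score is therefore a known linear function of $\phi(w)\otimes\phi(w)$, with coefficients of $\ell_1$-norm at most $4d$.

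Let the context of an arm be its coefficient vector divided by $4d$, padded with zeros. For $0<\Delta\le d^{-2}$, put $\mu=4d\Delta\,\phi(w)\otimes\phi(w)$. Then $\|\mu\|_2\le4d^{3/2}\Delta\le1$, and $b_i^T\mu$ is $\Delta$ times the score.

The last reward of an episode takes values $\pm1$ and has mean $-\Delta G_w(\xi)\in[-1/2,0]$. All other rewards are zero. Then (2) and (3) hold, with $V(s)$ equal to $-\Delta$ times the sum of the gaps so far in the episode. The regret of the episode is $\Delta G_w(\xi)$. The state of the MDP is the list of arms pulled so far in the episode.

**(e) Cancellation.** Call $w$ *typical* for $\xi$ if $x^j\ne w^j$ for all $j$ and $\sum_j\mathrm{col}(x^j+w^j)\le m/2$. For fixed $\xi$ and uniformly random $w$, (17), (18) and Markov's inequality give
$$\mathbb P(w\text{ is not typical})\le K2^{-L}+e^K2^{-4L}\le(K+1)2^{-L}\le\tfrac14. \tag{19}$$

**Proposition C.1.** *If $w$ and $w'$ are both typical for $\xi$, then $G_w(\xi)\ge3/8$ and $|G_w(\xi)-G_{w'}(\xi)|\le3\rho^{-K}$.*

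*Proof.* Write $y^j=x^j+w^j\ne0$. The total decrease of the counter in round $j$ differs from $c_j$ by at most $\mathrm{col}(y^j)$. Hence
$$|z_j-m/2|\le\sum_{i\le j}\mathrm{col}(y^i),$$
and $z_j\in\{0,\dots,m\}$ for every $j$.

At a guessing step, every arm would leave the counter at least $z_{j-1}-\mathrm{col}(y^j)\ge0$. To see this, suppose first that all earlier letters of the round are correct. Then nothing has been subtracted, and any arm subtracts at most $c_j$. Otherwise, the first wrong letter subtracted at most $c_j$. At each later position, any arm subtracts at most the number of collisions at that position.

The correct letter subtracts nothing, and $\Psi$ is increasing on the nonnegative integers. So the largest score is $\lambda_j\Psi$ of the current counter. The guessing gaps therefore telescope to
$$\lambda_j\{\Psi(z_{j-1}+c_j)-\Psi(z_j)\}. \tag{20}$$
For $j=1$, this is at least $\{\Psi(P)-\Psi(m)\}/P^2\ge3/8$. All gaps are nonnegative, so the first claim follows.

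For $z\in\{0,\dots,m\}$, we have
$$\sum_{u=0}^{m-1}\max\{0,z-u\}=\Psi(z). \tag{21}$$
The betting gaps of round $j$ thus sum to
$$\rho\lambda_{j+1}\Psi(z_j)-\lambda_{j+1}c_{j+1}z_j+\rho\lambda_{j+1}\sum_uu\beta_u .$$
Add this to (20), and use $\lambda_j=(1+\rho)\lambda_{j+1}$ and $\Psi(z+c)=\Psi(z)+cz+\Psi(c)$. Up to a term that depends only on $\xi$, the gaps of round $j$ sum to
$$\lambda_j\Psi(z_{j-1}+c_j)-\lambda_{j+1}\Psi(z_j+c_{j+1}).$$
This telescopes over $j$. The only remaining term that depends on $w$ is $\lambda_{K+1}\Psi(z_K+c_{K+1})$, which lies in $[0,3\rho^{-K}]$. ∎

**(f) Information.** For each $\xi$, let $G_0(\xi)=G_{w'}(\xi)$ for some $w'$ that is typical for $\xi$. For uniformly random $w$, Proposition C.1, (17) and (19) give
$$\mathbb E\{G_w(\xi)-G_0(\xi)\}^2\le9\rho^{-2K}+H^6(K+1)2^{-L}\le2H^72^{-E/6}=:\epsilon^2.$$

Fix an algorithm and consider its first $T'=\lfloor T/H\rfloor$ episodes. Let $\mathbb P_w$ be their law under $w$. Let $\mathbb P_0$ be their law when the final reward has mean $-\Delta G_0(\xi)$. This reference law does not depend on $w$ and need not satisfy (2).

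Two $\pm1$ variables with means $y,y'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43(y-y')^2$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$ over $w$ is at most $\frac43T'\Delta^2\epsilon^2$. Choose
$$\Delta=\min\{d^{-2},\ 1/(4\epsilon\sqrt{T'})\}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $f_w\in[0,1]$ be the fraction of episodes for whose path $w$ is typical. By (19), its mean under $\mathbb P_0$, averaged over $w$, is at least $3/4$. Hence for some $w$ its mean under $\mathbb P_w$ is at least $1/2$. For this $w$, using $T'\ge T/(2H)$,
$$\mathbb ER(T)\ge\frac3{16}\Delta T'\ge\frac3{16}\min\Big\{\frac T{2Hd^2},\ \frac{2^{E/12}\sqrt T}{8H^4}\Big\}\ge d^{-3}\min\{T,\,2^{E/12}\sqrt T\}.$$
This proves (16) and part (i).

**(g) Proof of (ii).** Put
$$\mathcal E'=\frac{\log N\log d}{\log(1/\gamma)}\in[\mathcal E/2,\mathcal E],\qquad x=\frac{c_0^2\mathcal E'}{4\log(1/\gamma)},\qquad H'=\lceil x\rceil .$$
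We check that (16) applies with episode length $H'$.

- Since $H'\le1+H^2\log N\log d$, a large enough $C$ gives $d\ge(2H')^{C_0}$. In particular, $T\ge H'$.
- If $c\le c_0/2$, then $\gamma\ge d^{-c}$ gives $x\log d\ge\log N$, so $N\le d^{H'}$.
- The quantity $\sqrt{H'\log N\log d}$ is at most $\log d$ when $x\le1$, and at most $\mathcal E$ when $x>1$. Since $T\ge de^{\mathcal E}$, the second term attains the minimum in (16).

Run the episodes of such an environment consecutively as one trajectory, and multiply the contexts at stage $h$ by $\gamma^{H'-h}$. The reward arrives at stage $H'$, and the next episode starts from the same state whatever the learner did. The discounted optimal action value at stage $h$ is therefore $\gamma^{H'-h}$ times the episodic one, plus a term that does not depend on the arm.

Thus (2) holds with discount $\gamma$, and each step's regret is multiplied by at least $\gamma^{H'-1}\ge e^{-c_0^2\mathcal E'/4}$. Also $c_0\sqrt{H'\log N\log d}\ge c_0^2\mathcal E'/2$. By (16),
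$$\mathbb ER(T)\ge d^{-3}e^{c_0^2\mathcal E'/4}\sqrt T,$$
which proves (ii).

**(h) Proof of (iii).** The case $E<3v$ is handled by placing the two-armed bandit at the first step of each episode, with zero contexts and rewards afterwards. Otherwise, replace each betting phase by one step. The environment reveals a uniformly random $u\in\{0,\dots,m-1\}$, the learner chooses one bit $\beta$, and $c_{j+1}=\beta P$. The score is
$$\lambda_{j+1}\{\Psi(z_j)+\beta P(z_j-u)\}.$$
Contexts and $\mu$ are defined as in (d), and a path now includes the revealed values of $u$.

Each step of the $K$ rounds pays a $\pm1$ reward. Its mean is $\Delta$ times a *residual*: the chosen score minus the expected largest score at the next step, the latter being zero after round $K$. By construction, (2) holds with $\nu\equiv0$.

Suppose that $w$ is typical for the path. The proof of Proposition C.1 shows that the residual is zero at every guessing step before the last of a round. At the last one it is also zero, because by (21) the expected largest betting score is $\lambda_{j+1}(1+\rho)\Psi(z_j)=\lambda_j\Psi(z_j)$. At a betting step the residual is
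$$-\lambda_{j+1}\{c_{j+1}u+\Psi(c_{j+1})\},$$
plus a term in $[0,3\rho^{-K}]$ when $j=K$.

Define $\mathbb P_0$ by these residuals without the extra term. They do not depend on $w$. All scores are at most $H^2$ in absolute value. So when $w$ is not typical, the squared differences of residuals sum to at most $K(n+1)(4H^2)^2\le H^6$. When $w$ is typical, the first guessing phase still has gaps summing to at least $3/8$. Stage (f) therefore applies with the same $\epsilon$. ∎
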